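\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Limit Directions and Exact Rates of DCA with Extrapolation,\\ with or without Bounded Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phan and Le Thi proved that bounded sequences of their DC (Difference of Convex functions) algorithm with extrapolation converge under the Kurdyka-\L{}ojasiewicz condition, and gave upper bounds on the rate. For tame data, such as semialgebraic functions, we remove the boundedness hypothesis and find the leading term of the iterates. Under growth conditions that hold for the quadratic and quartic kernels, every sequence converges linearly, converges at an exact power rate, or escapes to infinity at an exact power rate. In the last two cases, under either of two conditions, the iterates rescaled by a power of an explicit clock converge to a nonzero vector. The first condition asks that the two linearized parts of the objective be proportional to leading order, and it allows arbitrary admissible extrapolation parameters. The second asks that the parameters converge with a monotone error bound $\eps_k$ such that $\sum_k\eps_k/k<\infty$. Polynomial examples show that both conditions are sharp. We apply the results to nonnegative matrix completion, where unbounded sequences do occur.
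\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{model}
\min_{x\in\E}F(x):=f(x)+g(x)-h(x)
\end{equation}
on a Euclidean space $\E$, in the setting of Phan and Le Thi \cite{PL}.

\begin{assumption}\label{A1}
\begin{itemize}
\item[(a)] $f,\phi:\E\to\R$ are $C^1$, the kernel $\phi$ is strongly convex, and there are $L>0$ and $l\ge0$ for which $P:=L\phi-f$ and $N:=l\phi+f$ are convex.
\item[(b)] $g:\E\to\R\cup\{+\infty\}$ is proper, closed and convex.
\item[(c)] $h:\E\to\R$ is convex.
\item[(d)] $\inf F>-\infty$.
\end{itemize}
\end{assumption}

Thus $F=G-H$, where $G:=L\phi+g$ and $H:=P+h$ are convex. The DC algorithm with extrapolation (DCAe) of \cite{PL} linearizes $P$ at $x^k+\beta_k(x^k-x^{k-1})$ and $h$ at $x^k$. The main theorem of \cite{PL} assumes that $\nabla f,\nabla\phi,\nabla h$ are locally Lipschitz and that an auxiliary function has the Kurdyka-\L{}ojasiewicz (KL) property. It concludes that a \emph{bounded} DCAe sequence converges to a critical point. A KL exponent then gives an upper bound on the rate.

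That theorem does not cover unbounded sequences, which arise in the matrix completion problem that motivates DCAe (see section~\ref{appl}). It also leaves open how the iterates approach their limit, and the order of its rate bound does not reflect the extrapolation parameters $\beta_k$.

\subsection{Related works}

DCAe extends the classical DCA \cite{PDL} and the proximal DCA with extrapolation of Wen, Chen and Pong \cite{WCP}. Liu, Pong and Takeda \cite{LPT} proved convergence of the latter for nonsmooth $h$. Takahashi, Fukuda and Tanaka \cite{TFT} analyzed a Bregman version with convex $f$. More recent KL analyses treat nonmonotone line searches \cite{YHL} and wider classes of kernels \cite{CFS}. These works follow the approach of \cite{AB,ABS}, which yields convergence to a point and upper bounds on the rate.

Finer results are known in continuous time. Kurdyka, Mostowski and Parusi\'nski \cite{KMP} proved Thom's gradient conjecture: a convergent gradient trajectory of an analytic function has a limit direction. This was extended to polynomially bounded o-minimal structures in \cite{KP} and to unbounded trajectories of semialgebraic functions in \cite{Gr}. Do, Jentzen and Kuckuck \cite{DJK} treat definable $C^1$ potentials in any o-minimal structure, at a point and at infinity. Some tameness is necessary \cite{BP,DHL}.

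The closest result to ours is due to Choi and Hung \cite{CH}. They find the direction and the exact rate of slowly converging solutions of analytic evolution equations, including the heavy ball equation with constant friction. In discrete time, \cite{BBMS} studies limit directions of gradient descent near nondegenerate minimizers. We know of no such result for a method with variable extrapolation, a nonsmooth objective and a Bregman kernel.

\subsection{Contribution}

We keep the algorithm and the smoothness hypotheses of \cite{PL}. We replace the KL hypothesis by the stronger one that the data are definable in a polynomially bounded o-minimal structure, which is the usual way of obtaining a KL exponent. A KL exponent alone would not suffice (Remark~\ref{rem}). Boundedness of the sequence is replaced by growth conditions on the data.

As a first step, we show that a DCAe sequence that does not converge linearly satisfies $\|x^k-x^*\|\asymp k^{\gamma}$ (Theorem~\ref{thm1}). Here either $\gamma<0$ and $x^*$ is its limit, or $\gamma>0$ and $x^*=0$. Our main result, Theorem~\ref{thm2}, is the expansion
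\[
x^k-x^*=T_k^{\gamma}\,(\bar x+o(1)),\qquad \bar x\ne0,
\]
where the clock $T_k$ is an explicit function of $\beta_0,\dots,\beta_{k-1}$. It holds in two situations.
\begin{itemize}
\item $P$ and $H$ are proportional to leading order. This includes $h=0$, and it includes all unbounded sequences when $\nabla h$ is bounded. The admissible $\beta_k$ are then arbitrary, so they may be adaptive, random or restarted. Extrapolation acts as a change of time: measured by $T_k$, the exponent and the leading constant of the objective gap lie in a finite set that does not depend on $\{\beta_k\}$.
\item $|\beta_k-\beta|\le\eps_k$, where $\eps_k$ is nonincreasing and $\sum\eps_k/k<\infty$. This includes the line search used in the experiments of \cite{PL}.
\end{itemize}
Theorem~\ref{thm3} shows that, without proportionality, the condition $\sum\eps_k/k<\infty$ is also necessary to guarantee a limit direction.

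Characteristic exponents, and the use of a rescaled objective as a control function, come from \cite{KMP}. Lemma~\ref{sphere} is a form of the talweg argument of \cite{Ku,DK}. Adding the tail of a perturbation to a Lyapunov function is a known device \cite{HT}. The new ingredient is a monotonicity formula for the extrapolated iteration, inequality \eqref{mono}. It rests on a lower bound for Bregman distances of nonsmooth definable convex functions, Lemma~\ref{hom}(b).

\subsection{Organization of the paper}
Section~\ref{pre} collects the facts on definable functions. Section~\ref{main} describes DCAe and proves the three theorems. Section~\ref{appl} treats matrix completion, and section~\ref{concl} concludes.

\section{Preliminaries}\label{pre}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Estimates along a sequence are meant for large $k$, with constants that may depend on the sequence. For a convex function $K$ and a specified $u\in\partial K(x)$, put
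\[
D_K(\tilde x,x):=K(\tilde x)-K(x)-\ip{u}{\tilde x-x}\ge0 .
\]

Throughout, \emph{definable} refers to a fixed polynomially bounded o-minimal structure on the real field. The semialgebraic sets and the globally subanalytic sets are examples. We use the monotonicity theorem, cell decomposition, uniform finiteness and definable choice \cite{vdDM}.

A definable lower semicontinuous $F$ has the KL property at each $x^*$ in its domain \cite{BDLS}. That is, there is a continuous concave $\psi$ with $\psi(0)=0$ and $\psi'>0$ such that $\psi'(F(x)-F(x^*))\|w\|\ge1$ whenever $x$ is near $x^*$, $F(x)-F(x^*)$ is small and positive, and $w$ is a limiting subgradient of $F$ at $x$.

We treat a neighborhood of the origin and a neighborhood of infinity together. Fix $t_*\in\{0,+\infty\}$. Let $\tau(t)=t$ if $t_*=0$, and $\tau(t)=1/t$ otherwise. For $x\ne0$ we write $r=\|x\|$ and $\tau=\tau(r)$, and we put $U=\{x\ne0:\tau<1\}$.

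A \emph{germ} is a definable function of $t$, defined for small $\tau(t)$. A nonzero germ satisfies $a(t)\sim ct^m$, where $c\neq0$ and $t^m$ is definable \cite{Mi}. In the two examples above, $m$ is rational. The germ $t\dot a/a$ has a limit, which must be $m$ by l'H\^opital's rule, so
\begin{equation}\label{germ1}
t\dot a(t)=(m+o(1))\,a(t).
\end{equation}
Consequently, for any germ and any real $m$,
\begin{equation}\label{germ2}
a=O(t^m)\quad\Longrightarrow\quad a=t^m(\bar a+o(1)),\quad \dot a=t^{m-1}(m\bar a+o(1))\quad\text{for some }\bar a .
\end{equation}
Let $Z$ be a definable set of tuples whose first entry is $x\in U$. An \emph{arc} is a germ with values in $Z$ such that $\|x(t)\|=t$. By \eqref{germ2}, $t\dot x=x+o(t)$ on an arc. A definable curve on which $\tau\to0$ can be reparametrized as an arc.

\begin{lemma}\label{arc}
If a definable $\Theta:Z\to[0,\infty)$ tends to $0$ along every arc, then there is $\alpha>0$ such that $\Theta\le\tau^\alpha$ for small $\tau$.
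\end{lemma}
\begin{proof}
Let $a(t)$ be the supremum of $\min(\Theta,1)$ over $\|x\|=t$, with $\sup\emptyset=0$. If the germ $a$ is nonzero, definable choice gives an arc on which $\Theta\ge a/2$. Hence $a\to0$, so $a$ is bounded by a positive power of $\tau$.
\end{proof}

Let $K$ be convex and definable, and let $(x(t),u(t))$ be a definable curve in the graph of $\partial K$. The function $t'\mapsto K(x(t'))-\ip{u(t)}{x(t')}$ is minimal at $t'=t$. Thus, outside a finite set,
\begin{equation}\label{chain}
\tfrac{d}{dt}K(x(t))=\ip{u(t)}{\dot x(t)}.
\end{equation}
This chain rule persists if a $C^1$ function is added to $K$.

\begin{lemma}\label{sphere}
Let $J:Z\to(0,\infty)$ and $\Gamma:Z\to\E$ be definable. Suppose that $\dot J=\ip{\Gamma}{\dot x}$, outside a finite set, on every definable curve in $Z$. Then there are finitely many positive germs $v_i$ such that, for small $\tau$,
\[
J\,\min_i|\log(J/v_i(r))|\lesssim r\|\Gamma\|.
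\]
\end{lemma}
\begin{proof}
Let $S_t$ be the set of values of $J$ on $\{\|x\|=t\}$. For $v\in S_t$, let $n(t,v)$ be the infimum of $\|\Gamma\|$ on $\{\|x\|=t,\ J=v\}$. For $\epsilon>0$, choose definably a point of this set with $\|\Gamma\|\le n(t,v)+\epsilon$, and let $x(t,v,\epsilon)$ be its first entry.

Up to finitely many points, $S_t$ is a union of intervals on which the coordinates of $x(t,\cdot,\epsilon)$ are $C^1$ and monotone. The number of intervals is bounded independently of $(t,\epsilon)$. Hence $\int_{S_t}\|\partial_vx\|\,dv\le Ct$. The chain rule gives $1\le(n+\epsilon)\|\partial_vx\|$. Letting $\epsilon\to0$, we obtain
\[
\int_{S_t}\frac{dv}{n(t,v)}\le Ct .
\]
By cell decomposition there are positive germs $v_i$ such that each component of $(0,\infty)\setminus\{v_i(t)\}_i$ either misses $S_t$, or lies in $S_t$ and has $n(t,v)/v$ monotone on it. Let $v$ be in a component of the second kind. Then $n(t,v')/v'\le n(t,v)/v$ for all $v'$ between $v$ and one of the endpoints. The integral bound shows that this endpoint is neither $0$ nor $\infty$. It is therefore some $v_i(t)$, and $v|\log(v/v_i(t))|\le Ct\,n(t,v)$.
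\end{proof}

For a finite set $\mathcal P\subset\R$ and $v,t>0$, define
\[
\Lambda(v,t):=\min_{p\in\mathcal P}\max\{v/t^p,\ t^p/v\}.
\]
Part (a) of the next lemma is the Bochnak-\L{}ojasiewicz inequality; compare \cite[Lemma 4.3]{KMP}.

\begin{lemma}\label{gap}
Let $F$ be the sum of a closed convex function and a $C^1$ function, both definable on $U$. Consider the pairs $(x,w)$ with $w\in\partial F(x)$, $F(x)>0$ and $\tau$ small.
\begin{itemize}
\item[(a)] If $F(x)$ is small, then $F(x)\lesssim r\|w\|$.
\item[(b)] There are a finite set $\mathcal P$ of exponents of definable powers, $\kappa\in(0,\frac12]$ and $\Lambda_0$ such that $r\|w\|\ge F(x)\Lambda(F(x),r)^\kappa$ whenever $\Lambda(F(x),r)\ge\Lambda_0$. This remains true if $\mathcal P$ is enlarged.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Otherwise there is an arc on which $F\to0$ and $t\|w\|=o(F)$. By \eqref{chain}, $t\dot F=o(F)$. This contradicts \eqref{germ1}, since the exponent of $F$ on the arc is nonzero.

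(b) Apply Lemma~\ref{sphere} with $J=F$ and $\Gamma=w$, and let $\mathcal P$ consist of the exponents of the $v_i$. Then $\log\Lambda\lesssim1+r\|w\|/F$. The definable function $M\mapsto\min\{M,\inf\{r\|w\|/F:\Lambda\ge M\}\}$ therefore tends to $\infty$. So it exceeds a positive power of $M$ for large $M$. Enlarging $\mathcal P$ only decreases $\Lambda$.
\end{proof}

\section{The DC Algorithm with Extrapolation}\label{main}

\subsection{Algorithm description}

We state DCAe for differentiable $h$, the case covered by the global convergence theorem of \cite{PL}. Fix $\delta\in(0,1)$ and $x^0=x^{-1}\in\operatorname{dom}g$, and write $\Delta_k=x^k-x^{k-1}$. Iteration $k$ has two steps.
\begin{enumerate}
\item Choose $\beta_k\in[0,1]$ such that $y^k=x^k+\beta_k\Delta_k$ satisfies
\begin{equation}\label{rule}
(L+l)D_\phi(x^k,y^k)\le\delta LD_\phi(x^{k-1},x^k).
\end{equation}
\item Put $u^{k+1}=\nabla P(y^k)+\nabla h(x^k)$, and let $x^{k+1}$ minimize $G-\ip{u^{k+1}}{\cdot}$.
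\end{enumerate}
Put $\beta_{\max}=\sqrt{\delta L/(L+l)}$. When $\Delta_k=0$, the value of $\beta_k$ does not affect the iterates, and we take it in $[0,\beta_{\max}]$. We call such parameters \emph{admissible}.

Here $\partial F=\nabla f+\partial g-\nabla h$, and $x$ is \emph{critical} if $0\in\partial F(x)$. Since $u^{k+1}\in\partial G(x^{k+1})$, we have
\begin{equation}\label{w}
w^{k+1}:=\nabla P(y^k)-\nabla P(x^{k+1})+\nabla h(x^k)-\nabla h(x^{k+1})\in\partial F(x^{k+1}).
\end{equation}
At $x^k$ we always use the subgradient $u^k-L\nabla\phi(x^k)$ of $g$. Expanding the Bregman distances and using $P+N=(L+l)\phi$ gives the identity
\begin{equation}\label{energy}
\begin{split}
F(x^k)-F(x^{k+1})={}&D_g(x^k,x^{k+1})+LD_\phi(x^k,x^{k+1})+D_h(x^{k+1},x^k)\\
&+D_P(x^{k+1},y^k)+D_N(x^k,y^k)-(L+l)D_\phi(x^k,y^k).
\end{split}
\end{equation}
Let $D_k=D_\phi(x^{k-1},x^k)$ and $e_k=(D_{k-1}+D_k)^{1/2}$. As in \cite{PL}, \eqref{rule} and \eqref{energy} show that $F(x^k)+\frac{(1+\delta)L}{2}D_k$ decreases to a limit $F^*$. More precisely,
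\begin{equation}\label{desc}
V_k:=F(x^k)-F^*+\tfrac{(1+\delta)L}{2}D_k\quad\text{satisfies}\quad V_k-V_{k+1}\ge\tfrac{(1-\delta)L}{2}e_{k+1}^2 .
\end{equation}
In particular $D_k\lesssim V_k$, $|F(x^k)-F^*|\lesssim V_k$ and $\Delta_k\to0$.

\subsection{Convergence Analysis}

\subsubsection{Order of convergence or escape}

\begin{assumption}\label{A2}
\begin{itemize}
\item[(a)] $\phi$ is $C^2$, $h$ is differentiable, and $\nabla f,\nabla h$ are Lipschitz on bounded sets.
\item[(b)] The restrictions of $f,g,h,\phi$ to every ball are definable.
\end{itemize}
\end{assumption}
The Hessian of $\phi$ is also used in the proof of \cite{PL}. The next assumption is needed only for unbounded sequences.

\begin{assumption}\label{A3}
The functions $f,g,h,\phi$ are definable, and there is a rational $q\ge2$ such that:
\begin{itemize}
\item[(a)] $\nabla\phi,\nabla f,\nabla h$ are Lipschitz on $\{\|x\|\le t\}$ with constant $O(t^{q-2})$ as $t\to\infty$;
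\item[(b)] $\nabla^2\phi(x)\succeq c\|x\|^{q-2}I$ for some $c>0$, and $\|\nabla^2\phi(\tilde x)-\nabla^2\phi(x)\|=o(\|x\|^{q-2})$ as $\|x\|\to\infty$ and $\|\tilde x-x\|/\|x\|\to0$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm1}
Let $\{x^k\}$ be generated by DCAe with any admissible parameters. Suppose that Assumptions \ref{A1} and \ref{A2} hold, and that Assumption~\ref{A3} holds if $\{x^k\}$ is unbounded. Then exactly one of the following cases occurs.
\begin{itemize}
\item[(i)] $\{x^k\}$ converges R-linearly, possibly in finitely many steps, to a critical point.
\item[(ii)] $\{x^k\}$ converges to a critical point $x^*$, and \eqref{order} holds with $q:=2$ and some $p>2$.
\item[(iii)] $\|x^k\|\to\infty$, and \eqref{order} holds with $x^*:=0$, the $q$ of Assumption~\ref{A3}, and some $p<0$.
\end{itemize}
Here
\begin{equation}\label{order}
\|x^k-x^*\|\asymp k^{1/(q-p)},\qquad V_k\asymp k^{p/(q-p)} .
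\end{equation}
The exponent $p$ lies in a finite set determined by $(F,x^*)$ in case (ii) and by $(F,F^*)$ in case (iii).
\end{theorem}

\begin{proof}
If some $V_k$ vanishes, the sequence is eventually constant and (i) holds. So assume that all $V_k$ are positive. We often use the alternative
\begin{equation}\label{alt}
V_k/2\le F(x^k)-F^*\le V_k\qquad\text{or}\qquad V_k\lesssim e_k^2 .
\end{equation}
We also use the following standard estimate \cite{ABS}. Let $\chi$ be nonincreasing, and suppose that $e_k\chi(V_k)\ge1$ for $i\le k\le j$. By \eqref{desc},
$2e_{k+1}\le e_k+e_{k+1}^2/e_k\le e_k+C\int_{V_{k+1}}^{V_k}\chi$.
Summation gives
\begin{equation}\label{sum}
\sum_{k=i}^{j+1}e_k\le2e_i+C\int_0^{V_i}\chi .
\end{equation}

\emph{Step 1: convergence or escape.} Suppose that $x^{k_j}\to x^*$. Then $u^{k_j}\to\nabla H(x^*)$, so $x^*$ is critical. Lower semicontinuity and the inequality $G(x^{k_j})\le G(x^*)+\ip{u^{k_j}}{x^{k_j}-x^*}$ give $F(x^*)=F^*$.

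Let $\mathcal B$ be a ball around $x^*$ on which the KL inequality holds. For large $k$ with $x^k\in\mathcal B$ we have $\|w^k\|\lesssim e_k$. By \eqref{alt}, $e_k\chi(V_k)\ge1$ for $\chi(v)=C(\psi'(v/2)+v^{-1/2})$, which is integrable at $0$. Apply \eqref{sum} from a large index $i=k_j$. By induction the sequence stays in $\mathcal B$ and has finite length. Hence either $x^k\to x^*$ or $\|x^k\|\to\infty$.

\emph{Step 2: normalization.} Subtract $F^*$ from $g$, so that $F^*=0$. If $\|x^k\|\to\infty$, take $t_*=\infty$. If $x^k\to x^*$, take $t_*=0$ and $q=2$, and translate $x^*$ to $0$. In that case we also subtract from $\phi,f,h$ their affine parts at $0$, and compensate in $g$ so that $F$ is unchanged. This does not change the iteration, and it makes $\phi,g,h,P$ nonnegative.

In both cases, for $K\in\{\phi,f,h\}$, small $\tau$ and $\|\tilde x-x\|\le r/2$,
\begin{equation}\label{scale}
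|K(x)|\lesssim r^q,\qquad\|\nabla K(x)\|\lesssim r^{q-1},\qquad\|\nabla K(\tilde x)-\nabla K(x)\|\lesssim r^{q-2}\|\tilde x-x\|,
\end{equation}
and the eigenvalues of $\nabla^2\phi(x)$ are $\asymp r^{q-2}$. With $r_k=\|x^k\|$ and $R_k=r_k^{q/2}$, we get
\[
e_k\asymp r_k^{q/2-1}(\|\Delta_{k-1}\|+\|\Delta_k\|),\qquad r_k\|w^k\|\lesssim R_ke_k .
\]
Take $\mathcal P$ from Lemma~\ref{gap}, add $q$ to it, and put $\Lambda_k=\Lambda(V_k,r_k)$. Then
\begin{align}
V_k&\lesssim R_ke_k+e_k^2,\label{BL}\\
V_k\Lambda_k^\kappa&\lesssim R_ke_k\qquad\text{if }V_k\le r_k^q\text{ and }\Lambda_k\ge2\Lambda_0.\label{gapk}
\end{align}
In the first case of \eqref{alt}, both bounds follow from Lemma~\ref{gap}. In the second case \eqref{BL} is immediate, and \eqref{gapk} follows from $R_ke_k\gtrsim V_k(r_k^q/V_k)^{1/2}\ge V_k\Lambda_k^{1/2}$.

\emph{Step 3: selection of an exponent.} We claim that there are $\eta,M>0$, with $2^q\eta M<1$, that have the following property. If $i$ is large and $V_i\le\eta r_i^q$, then there is $i'>i$ such that $\Lambda_{i'}\le M$ and $r_k\in[r_i/2,2r_i]$ for $i\le k\le i'$.

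Let $M\ge\max(1,2\Lambda_0)$ and $2^q\eta M<1$. Let $j+1$ be the first index after $i$ with $r_{j+1}\notin[r_i/2,2r_i]$. Suppose that $\Lambda_k>M$ for all $i<k\le j$. By \eqref{gapk}, $e_k\chi(V_k)\ge1$ for these $k$, where
\[
\chi(v)=\frac{CR_i}{v\max\{\Lambda(v,r_i),M\}^{\kappa}}
\]
and $C$ does not depend on $i,\eta,M$. The function $\chi$ is nonincreasing, because $\log\Lambda$ is $1$-Lipschitz in $\log v$. Moreover,
\[
\int_0^\infty\chi\le CR_i|\mathcal P|\int_\R\max\{e^{|s|},M\}^{-\kappa}ds\lesssim R_iM^{-\kappa}(1+\log M).
\]
We have $\sum_{k=i+1}^{j+1}\|\Delta_k\|\ge r_i/2$ and $e_{i+1}\lesssim\sqrt{V_i}\le\sqrt\eta R_i$. So \eqref{sum} gives
\[
R_i\lesssim\sum_{k=i+1}^{j+1}e_k\lesssim R_i\bigl(\sqrt\eta+M^{-\kappa}(1+\log M)\bigr).
\]
This is impossible for large $M$ and small $\eta$, which proves the claim.

Suppose first that $V_k>\eta r_k^q$ for all large $k$. Then $t_*=0$, and \eqref{BL} gives $V_k\lesssim e_k^2\lesssim V_{k-1}-V_k$. So $V_k$ and $\|\Delta_k\|\lesssim\sqrt{V_k}$ decay geometrically, and (i) holds.

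Otherwise, apply the claim at a large index $i$, and choose $p'\in\mathcal P$ with $M^{-1}\le V_{i'}/r_{i'}^{p'}\le M$. Since $V_{i'}\le2^q\eta r_{i'}^q$, we have $r_{i'}^{p'-q}<1$. Thus $t^{p'-q}$ is a positive power of $\tau(t)$. As $i$ is large, $V_{i'}/r_{i'}^q\le Mr_{i'}^{p'-q}\le\eta$, so the claim applies again at $i'$.

We obtain indices $i_1<i_2<\cdots$ and $p_n\in\mathcal P$ such that $V_{i_n}\asymp r_{i_n}^{p_n}$ and $r_k\asymp r_{i_n}$ for $i_n\le k\le i_{n+1}$. Since $V_k$ decreases, $r_{i_n}^{p_{n+1}}\lesssim r_{i_n}^{p_n}$. Hence $p_n$ is eventually monotone, and so eventually equal to some $p$. Using the monotonicity of $V_k$ between consecutive $i_n$, we conclude that
\[
V_k\asymp r_k^p=o(r_k^q).
\]
This gives $p>2$ if $t_*=0$. If $t_*=\infty$, then $p<0$ because $V_k\to0$.

\emph{Step 4: the rate.} We have $\|\Delta_k\|/r_k\lesssim\sqrt{V_k}/R_k\to0$, so $V_{k-1}\asymp V_k$. Put $a=1-q/p>0$ and $\xi_k=V_k^{-(1+a)/2}e_k$. Then $V_k^{-a}\asymp r_k^{q-p}$ and $R_k^2\asymp V_k^{1-a}$. By \eqref{BL}, $e_k\gtrsim V_k/R_k$, that is, $\xi_k\gtrsim1$. By \eqref{desc} and the mean value theorem,
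\[
V_k^{-a}-V_{k-1}^{-a}\gtrsim\xi_k^2,\qquad|r_k^{q-p}-r_{k-1}^{q-p}|\lesssim r_k^{q-p}e_k/R_k\asymp\xi_k .
\]
The first bound gives $V_k^{-a}\gtrsim k$. Both bounds and the Cauchy-Schwarz inequality give $V_k^{-a}\lesssim1+(kV_k^{-a})^{1/2}$. Hence $V_k^{-a}\asymp k$, which is \eqref{order}.
\end{proof}

\subsubsection{Global convergence of the rescaled sequence}

In cases (ii) and (iii) we consider two conditions.
\begin{itemize}
\item[(C1)] There is $\lambda\in[0,1]$ such that
\[
\nabla(P-\lambda H)(x)-\nabla(P-\lambda H)(x^*)=o(\|x-x^*\|^{q-1}),
\]
as $x\to x^*$ in case (ii) and as $\|x\|\to\infty$ in case (iii).
\item[(C2)] There are $\beta$ and a nonincreasing sequence $\{\eps_k\}$ such that $|\beta_k-\beta|\le\eps_k$ and $\sum_{k\ge1}\eps_k/k<\infty$.
\end{itemize}
Condition (C1) places no restriction on the admissible parameters. It holds with $\lambda=1$ if $h=0$, and in case (iii) if $\nabla h$ is bounded. When (C2) is used, we put $\lambda=0$. Define the clock $T_k$ by
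\begin{equation}\label{clock}
m_0=1,\qquad m_{k+1}=1+\lambda\beta_km_k,\qquad T_k=m_1+\dots+m_k .
\end{equation}

\begin{theorem}\label{thm2}
In the setting of Theorem~\ref{thm1}, suppose that case (ii) or (iii) occurs and that (C1) or (C2) holds. Then the following statements hold.
\begin{itemize}
\item[a)] The sequence of directions $(x^k-x^*)/\|x^k-x^*\|$, defined for large $k$, has finite length.
\item[b)] There are $\bar x\ne0$ and $c>0$ such that
\[
x^k-x^*=T_k^{1/(q-p)}(\bar x+o(1)),\qquad F(x^k)-F^*=T_k^{p/(q-p)}(c+o(1)).
\]
\item[c)] The pair $(p,c)$ lies in a finite set. This set depends only on $f,g,h,\phi,L$, on $x^*$ in case (ii) or $F^*$ in case (iii), and on $\beta$ if (C2) is used.
\end{itemize}
\end{theorem}

We keep the normalization of Step 2 above. The first lemma says that the data behave like homogeneous functions of degree $q$, up to second order in the increments. Put
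\[
\ell_x(u;d,s)=s\ip ud-\tfrac12s^2\ip ux,\qquad\|d\|_x^2=\ip{\nabla^2\phi(x)d}{d}.
\]

\begin{lemma}\label{hom}
Fix $C_0\ge1$ and a rational $\alpha_0>0$. There is a rational $\alpha>0$ such that the following hold for small $\tau$, $0<\mu\le\tau^{\alpha_0}$, $|s|\le C_0\mu$ and $\tilde x=x+d$ with $\|d\|\le C_0\mu r$.
\begin{itemize}
\item[(a)] For $K\in\{P,h\}$, we have $\ip{\nabla K(x)}x=qK(x)+O(\tau^\alpha r^q)$ and
\[
\nabla K((1+s)x)-\nabla K(x)=(q-1)s\nabla K(x)+O(\tau^\alpha\mu r^{q-1}).
\]
\item[(b)] Let $K\in\{g,h,P,N\}$, $u\in\partial K(x)$ and $\tilde u\in\partial K(\tilde x)$, with $\|u\|\le C_0r^{q-1}$ and $\|\tilde u-u\|\le C_0\mu r^{q-1}$. Then
\begin{align}
\ip{\tilde u-u}{x}&=(q-1)\ip ud+O(\tau^\alpha\mu r^q),\label{sym}\\
D_K(\tilde x,x)&\ge\ell_x((q-1)u;d,s)-\tau^\alpha\mu^2r^q.\label{breg}
\end{align}
\item[(c)] We have $\|\nabla^2\phi(\tilde x)-\nabla^2\phi(x)\|\le\tau^\alpha r^{q-2}$ and
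\[
D_\phi(\tilde x,x)=\ell_x((q-1)\nabla\phi(x);d,s)+\tfrac12\|d-sx\|_x^2+O(\tau^\alpha\mu^2r^q).
\]
\item[(d)] If $|F(x)|\le C_0r^p$ and $w\in\partial F(x)$, then $|\ip wx-pF(x)|\le\tau^\alpha(r\|w\|+r^p)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{arc}, it suffices to prove each statement along an arc of the tuples involved, with $o(1)$ in place of $\tau^\alpha$. On such an arc $\mu\to0$. By \eqref{germ2}, the vectors $x/t$, $\dot x$ and $\dot{\tilde x}$ have a common limit. Any germ $u=O(t^{q-1})$ satisfies $u=t^{q-1}(\bar u+o(1))$ and $\dot u=(q-1)t^{q-2}(\bar u+o(1))$. Integrating these derivatives gives, uniformly for $|\sigma|\le C_0\mu(t)$,
\begin{equation}\label{shift}
\begin{split}
x((1+\sigma)t)&=(1+\sigma)x(t)+o(\mu t),\\
u((1+\sigma)t)&=u(t)+(q-1)\sigma u(t)+o(\mu t^{q-1}).
\end{split}
\end{equation}

(a) By \eqref{germ2}, $t\frac d{dt}K(x)=qK(x)+o(t^q)$. By the chain rule, the same quantity is $\ip{\nabla K(x)}x+o(t^q)$. The second statement follows from \eqref{shift} with $u=\nabla K(x)$ and from \eqref{scale}.

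(b) The germ $D=D_K(\tilde x,x)$ satisfies $0\le D\le\ip{\tilde u-u}{d}=O(\mu^2t^q)$. So $t\dot D=O(\mu^2t^q)$ by \eqref{germ1}. On the other hand, \eqref{chain} gives
\[
t\dot D=\ip{\tilde u-u}{t\dot{\tilde x}}-\ip{t\dot u}{d}=\ip{\tilde u-u}{x}-(q-1)\ip ud+o(\mu t^q).
\]
This proves \eqref{sym}.

For \eqref{breg}, fix $t$ and slide $\tilde x$ along the arc: put $b(\sigma)=D_K(\tilde x((1-\sigma)t),x(t))\ge0$. Apply \eqref{chain}, then \eqref{shift} for $\tilde u$, and then \eqref{sym}. Uniformly for $|\sigma|\le C_0\mu$, we get
\begin{align*}
-b'(\sigma)&=\ip{\tilde u((1-\sigma)t)-u(t)}{t\dot{\tilde x}((1-\sigma)t)}\\
&=(q-1)\bigl(\ip ud-\sigma\ip ux\bigr)+o(\mu t^q).
\end{align*}
Hence $D=b(0)\ge b(0)-b(s)=\ell_x((q-1)u;d,s)+o(\mu^2t^q)$.

(c) The first statement follows from the continuity of $\nabla^2\phi$ if $t_*=0$, and from Assumption~\ref{A3} if $t_*=\infty$. Taylor's formula then gives $D_\phi(\tilde x,x)=\frac12\|d\|_x^2+o(\mu^2t^q)$. Differentiating $\nabla\phi(x(t))$ gives $\nabla^2\phi(x)x=(q-1)\nabla\phi(x)+o(t^{q-1})$. It remains to expand $\|d-sx\|_x^2$.

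(d) By \eqref{germ2} and \eqref{chain}, $t\dot F$ equals both $pF+o(t^p)$ and $\ip wx+o(t\|w\|)$.
\end{proof}

When (C1) is used, put $\beta=0$ and $\eps_k=0$. Under either condition define $Q=(q-1)(H-\beta P)$. For $Q(x)>0$ and $w\in\partial F(x)$, define
\[
J=FQ^{-p/q},\qquad\sigma=-\frac{pF}{qQ},\qquad\Gamma=Q^{-p/q}(w+\sigma\nabla Q).
\]
By \eqref{chain}, $\dot J=\ip\Gamma{\dot x}$ along definable curves.

\begin{lemma}\label{KLJ}
Let $J^*\in\R$, and let $C_0,\alpha$ be as in Lemma~\ref{hom}. There is $\theta\in[\frac12,1)$ such that
\[
|J-J^*|^\theta\lesssim r\|\Gamma\|+\tau^{\alpha/2}
\]
whenever $\tau$ and $|J-J^*|$ are small, $|F|\le C_0r^p$ and $Q\ge r^q/C_0$.
\end{lemma}
\begin{proof}
Let $n(v)$ be the infimum of the right side over such points with $|J-J^*|=v$. We may assume that these points exist for all small $v>0$. If $n(v)/v\to\infty$ as $v\to0$, then $n(v)$ has exponent less than $1$, and we are done.

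Otherwise $n(v)=O(v)$. Definable choice then gives an arc on which $0<v:=|J-J^*|\to0$ and $t\|\Gamma\|+\tau^{\alpha/2}=O(v)$. On this arc $t\|w\|=O(t^p)$. By Lemma~\ref{hom}(a,d),
\[
\ip\Gamma x=Q^{-p/q}\bigl(\ip wx-pF+\sigma(\ip{\nabla Q}x-qQ)\bigr)=O(\tau^\alpha)=o(v).
\]
Hence $t\dot J=\ip\Gamma x+o(t\|\Gamma\|)=o(v)$. This contradicts \eqref{germ1} for the germ $J-J^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
A subscript $k$ on $F,Q,J,\sigma,\Gamma,\tau$ denotes the value at $(x^k,w^k)$.

\emph{Step 1: orders of magnitude.} If $\Delta_k\ne0$, Taylor's formula gives
\begin{equation}\label{ratio}
D_\phi(x^k,y^k)=\beta_k^2(1+o(1))D_k .
\end{equation}
So $\limsup\beta_k\le\beta_{\max}<1$. It follows that $\beta<1$, that $m_k$ is bounded, and that $T_k\asymp k$. Fix $\delta'\in(\delta,1)$. Then $(L+l)\beta_k^2\le\delta'L$ for large $k$.

By \eqref{order}, $r_k^{q-p}\asymp k$ and $|F_k|\lesssim r_k^p\asymp r_k^q/k$. We have $\phi\gtrsim r^q$. The functions $g,h$ are nonnegative if $t_*=0$, and they have affine minorants if $t_*=\infty$. Since $H-\beta P=(1-\beta)(G-F)+\beta h$, we get $Q_k\asymp r_k^q$. Thus $J_k=O(1)$ and $\sigma_k=O(1/k)$. Put
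\[
\mu_k=\frac1k+\frac{\|\Delta_{k-1}\|+\|\Delta_k\|+\|\Delta_{k+1}\|}{r_k}.
\]
Since $\|\Delta_j\|^2/r_j^2\lesssim(V_j-V_{j+1})/r_j^q$, we have
\begin{equation}\label{mu}
\sum_{j=k}^{2k}\mu_j^2\lesssim\frac1k .
\end{equation}
In particular $\mu_k\lesssim k^{-1/2}$. Also, $\tau_k$ is of the order of a negative power of $k$. By \eqref{scale}, $u^k=O(r_k^{q-1})$ and $u^{k+1}-u^k=O(\mu_kr_k^{q-1})$. Therefore, for suitable $C_0$ and $\alpha_0$, Lemma~\ref{hom} applies with $\mu=\mu_k$ to each Bregman distance in \eqref{energy}.

Fix $\nu\in(0,\frac12]$ with $\tau_k^{\alpha/2}\lesssim k^{-\nu}$. Under (C1), Lemma~\ref{arc} lets us also require
\begin{equation}\label{prop}
\|\nabla(P-\lambda H)(x^k)\|\lesssim k^{-\nu}r_k^{q-1}.
\end{equation}
Note that $1/k\le\mu_k\lesssim k^{-\nu}$.

We split each step into a predicted radial part and a remainder:
\[
s_k=m_k\sigma_k,\qquad z^k=\Delta_k-s_kx^k,\qquad X_k=k\|z^k\|/r_k .
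\]
The goal is to prove that $\sum X_k/k<\infty$. For fixed $k$, abbreviate
\begin{gather*}
x=x^k,\quad r=r_k,\quad\mu=\mu_k,\quad d=\Delta_{k+1},\quad d^-=\Delta_k,\quad s=s_{k+1},\quad s^-=s_k,\\
A=(q-1)\nabla P(x),\qquad B=(q-1)\nabla h(x).
\end{gather*}
Each term of \eqref{energy} is $O(\mu^2r^q)$, because $D_K(\tilde x,x)\le\ip{\tilde u-u}{\tilde x-x}$. Hence
\begin{equation}\label{incr}
\begin{gathered}
F_{k+1}-F_k=O(\mu^2r^q),\qquad Q_{k+1}-Q_k=\ip{\nabla Q(x)}d+O(\mu^2r^q),\\
\sigma_{k+1}-\sigma_k=O(\mu^2).
\end{gathered}
\end{equation}

\emph{Step 2: two relations.} By \eqref{clock} and \eqref{incr}, $s=\sigma_k+\lambda\beta_ks^-+O(\mu^2)$. Thus
\[
(s-\beta_ks^-)A+sB=\sigma_k(A+B)+\beta_ks^-\bigl(\lambda(A+B)-A\bigr)+O(\mu^2r^{q-1}).
\]
Under (C1), use \eqref{prop} and $\nabla Q(x)=A+B$. Under (C2), use $\lambda=0$, $s^-=\sigma_k$ and $\nabla Q(x)=(1-\beta)A+B$. In both cases,
\begin{equation}\label{R1}
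(s-\beta_ks^-)A+sB=\sigma_k\nabla Q(x)+O\bigl((k^{-\nu}\mu+\eps_k/k)r^{q-1}\bigr).
\end{equation}

Next, take the inner product of \eqref{w} with $x$, and apply \eqref{sym} with $\tilde x=y^k$ and $\tilde x=x^{k+1}$. This gives
\[
\ip{w^{k+1}}x=-\ip A{d-\beta_kd^-}-\ip Bd+O(k^{-\nu}\mu r^q).
\]
Since $r\|w^{k+1}\|+r^p\lesssim\mu r^q$, Lemma~\ref{hom}(d) at $x^{k+1}$ and \eqref{incr} show that the left side is $pF_k+O(k^{-\nu}\mu r^q)$. Therefore
\begin{equation}\label{R2}
\ip A{d-\beta_kd^-}+\ip Bd=-pF_k+O(k^{-\nu}\mu r^q).
\end{equation}

\emph{Step 3: the monotonicity formula.} We apply Lemma~\ref{hom}(b,c) to the six terms of \eqref{energy}, with the following choices.
\[
\begin{array}{l|c|c|c}
\text{terms}&\text{base point}&\text{increment}&\text{scalar}\\\hline
D_g,\ LD_\phi&x^{k+1}&-d&-s\\
D_h&x^k&d&s\\
D_P&y^k&d-\beta_kd^-&s-\beta_ks^-\\
D_N,\ -(L+l)D_\phi&y^k&-\beta_kd^-&-\beta_ks^-
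\end{array}
\]
The form $\ell$ is linear in its first argument and even in the pair of the other two. The subgradients in the first row add up to $u^{k+1}$, and $(q-1)u^{k+1}=A+B+O(\mu r^{q-1})$. Those in the last row add up to $-\nabla P(y^k)$. Moving the base point of a term $\ell$ to $x$ costs $O(\mu^3r^q)$. Replacing $\|d^--s^-y^k\|_{y^k}^2$ by $\|z^k\|_x^2$ costs $O(k^{-\nu}\mu^2r^q)$. We obtain
\begin{equation}\label{pre-mono}
F_k-F_{k+1}\ge S+\tfrac L2\bigl(\|z^{k+1}\|_{x^{k+1}}^2-\delta'\|z^k\|_{x^k}^2\bigr)-Ck^{-\nu}\mu^2r^q,
\end{equation}
where
\begin{align*}
S&=\ell_x(A+2B;d,s)+\ell_x(A;d-\beta_kd^-,s-\beta_ks^-)-\ell_x(A;\beta_kd^-,\beta_ks^-)\\
&=s\bigl(\ip A{d-\beta_kd^-}+\ip Bd\bigr)+\ip{(s-\beta_ks^-)A+sB}{d-sx}.
\end{align*}
The second equality is checked by collecting the terms in $d$, $d^-$ and $x$.

Insert \eqref{R1} and \eqref{R2}, and note that $d-sx=z^{k+1}+O(\mu^2r)$. By \eqref{incr} and Lemma~\ref{hom}(a),
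\[
S=-spF_k+\sigma_k(Q_{k+1}-Q_k)-s\sigma_kqQ_k+O\bigl(k^{-\nu}\mu^2r^q+\eps_kk^{-1}r^{q-1}\|z^{k+1}\|\bigr).
\]
The first and third terms cancel, because $\sigma_kqQ_k=-pF_k$. Moreover, expanding $(Q_{k+1}/Q_k)^{-p/q}$ and using \eqref{incr} gives
\[
Q_k^{p/q}(J_k-J_{k+1})=F_k-F_{k+1}-\sigma_k(Q_{k+1}-Q_k)+O(\mu^3r^q).
\]
Put $E_k=Q_k^{-p/q}\|z^k\|_{x^k}^2\asymp X_k^2/k$. Divide \eqref{pre-mono} by $Q_k^{p/q}\asymp r^q/k$, and use $Q_{k+1}/Q_k=1+O(\mu)$. The result is
\begin{equation}\label{mono}
J_k-J_{k+1}\ge\tfrac L2(E_{k+1}-\delta'E_k)-C\bigl(k^{1-\nu}\mu_k^2+\eps_kX_{k+1}/k\bigr).
\end{equation}

Define
\[
\zeta_k=\eps_k+k^{1-\nu/2}\mu_k,\qquad\bar\eps_k=\eps_k+k^{-\nu/2},\qquad\Sigma_k=\sum_{j\ge k}\bar\eps_j^{\,2}/j .
\]
The sequence $\bar\eps_k\le\zeta_k$ is decreasing, and $\sum\bar\eps_k/k<\infty$. By \eqref{mu} and dyadic summation, $\sum_{j\ge k}\zeta_j^2/j\lesssim\Sigma_k$. For a large constant $C_1$, put
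\[
W_k=J_k+\tfrac{L(1+\delta')}4E_k+C_1\sum_{j\ge k}\zeta_j^2/j,\qquad Y_{k+1}=X_k+X_{k+1}+\zeta_k .
\]
Applying Young's inequality to $\eps_kX_{k+1}$ in \eqref{mono}, we get
\begin{equation}\label{Wdesc}
W_k-W_{k+1}\gtrsim Y_{k+1}^2/k .
\end{equation}
Since $J_k$ is bounded, $W_k$ decreases strictly to a finite limit $J^*$, and $\sum Y_k^2/k<\infty$. Hence $E_k\to0$ and $J_k\to J^*$. Also,
\[
D_k/V_k\lesssim k\|\Delta_k\|^2/r_k^2\lesssim E_k+1/k\to0 .
\]
So $F_k\sim V_k\asymp r_k^p$, and $J^*>0$.

\emph{Step 4: summability.} We have $y^k=(1+\beta_ks^-)x+\beta_kz^k$ and $x^{k+1}=(1+s)x+z^{k+1}+O(\mu^2r)$. By \eqref{w}, \eqref{scale} and Lemma~\ref{hom}(a),
\[
w^{k+1}=-(s-\beta_ks^-)A-sB+O\bigl(r^{q-2}(\|z^k\|+\|z^{k+1}\|)+k^{-\nu}\mu r^{q-1}\bigr).
\]
Together with \eqref{R1} and \eqref{incr}, this yields
\begin{equation}\label{Gam}
r_{k+1}\|\Gamma_{k+1}\|\lesssim Y_{k+1}.
\end{equation}
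Lemma~\ref{KLJ} now gives $|J_k-J^*|^\theta\lesssim Y_k$. We also have $E_k^\theta\lesssim E_k^{1/2}\lesssim Y_k$. Hence, for a small constant $c_1>0$,
\[
0<\widetilde W_k:=c_1(W_k-J^*)\le\max\{Y_k^{1/\theta},\Sigma_k\}.
\]
For $v\in(\Sigma_{j+1},\Sigma_j]$, define $\chi(v)=v^{-\theta}+1/\bar\eps_j$. This function is nonincreasing. It is integrable at $0$, because
\[
\sum_j(\Sigma_j-\Sigma_{j+1})/\bar\eps_j=\sum_j\bar\eps_j/j<\infty .
\]
Since $Y_k\ge\bar\eps_k$, either bound on $\widetilde W_k$ implies $Y_k\chi(\widetilde W_k)\ge1$. By \eqref{Wdesc},
\[
\frac{2Y_{k+1}}k\le\frac{Y_k}k+\frac{Y_{k+1}^2}{kY_k}\le\frac{Y_k}{k-1}+C\int_{\widetilde W_{k+1}}^{\widetilde W_k}\chi .
\]
Summation gives $\sum Y_k/k<\infty$.

\emph{Step 5: conclusion.} a) Since $x^{k-1}=(1-s_k)x^k-z^k$ and $s_k\to0$, the directions of $x^{k-1}$ and $x^k$ differ by $O(\|z^k\|/r_k)=O(Y_k/k)$. These differences are summable.

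b) By \eqref{incr} and Lemma~\ref{hom}(a), $Q_{k+1}/Q_k=1+qm_{k+1}\sigma_k+O(Y_{k+1}/k)$. We have $q\sigma_kQ_k^{1-p/q}=-pJ_k$, $Q_k^{1-p/q}\asymp k$ and $k\mu_k^2\lesssim Y_{k+1}$. Therefore
\[
Q_{k+1}^{1-p/q}-Q_k^{1-p/q}=\frac{p(p-q)}qJ_km_{k+1}+O(Y_{k+1}).
\]
By Kronecker's lemma, $\sum_{j\le k}Y_j=o(k)$. It follows that
\[
Q_k^{1-p/q}/T_k\to c_2:=p(p-q)J^*/q>0 .
\]
As $F_k=J_kQ_k^{p/q}$, the expansion of $F_k$ holds with $c=J^*c_2^{p/(q-p)}$.

Let $\hat x$ be the limit direction. By \eqref{scale}, $Q_k=Q(r_k\hat x)+o(r_k^q)$. The bounded germ $Q(t\hat x)/t^q$ has a limit. So $Q_k/r_k^q$ converges, and its limit is positive. Thus $r_k^{q-p}/T_k$ has a positive limit, which gives the expansion of $x^k$.

c) There are finitely many possible $p$. For each of them, apply Lemma~\ref{sphere} to $J$ and $\Gamma$ on the set
\[
\{(x,w):x\in U,\ w\in\partial F(x),\ F(x)>0,\ Q(x)>0\}.
\]
The resulting germs $v_i$ depend only on the objects listed in c). Since $\sum Y_k/k<\infty$, \eqref{Gam} gives $\liminf r_k\|\Gamma_k\|=0$. Hence $J^*$ is the limit of one of the $v_i$. Finally, $c$ is determined by $p$ and $J^*$.
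\end{proof}

Under (C1), the clock is $T_k=k$ without extrapolation, and $T_k\sim k/(1-\lambda\beta')$ if $\beta_k\to\beta'$. In all cases $1\le T_k/k\le(1-\lambda\beta_{\max})^{-1}+o(1)$. Different runs may select different pairs $(p,c)$. For a given pair, $T_k/k$ is exactly the asymptotic gain in iterations due to extrapolation.

\subsubsection{Sharpness of the conditions}

For quadratic $\phi,f,h$, condition (C1) at the origin says that $P$ is a multiple of $H$. The next theorem shows that when this fails, the summability in (C2) cannot be relaxed. It applies, for instance, to $\E=\R^2$, $L=1$, $l=0$ and $f=h=x_2^2/2$.

\begin{theorem}\label{thm3}
Let $\phi=\frac12\|\cdot\|^2$, and let $f,h$ be quadratic forms satisfying Assumption~\ref{A1}(a,c), with $h-f$ convex. Suppose that $P$ is not a multiple of $H$. Let $\beta\in(0,\beta_{\max})$, and let $\eps_k>0$ be nonincreasing with $\sum\eps_k/k=\infty$. Then there are a convex quartic polynomial $g$ with $F\ge0$, and a DCAe sequence with $|\beta_k-\beta|\le\eps_k$, such that $\|x^k\|\asymp k^{-1/2}$ and $x^k/\|x^k\|$ has no limit.
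\end{theorem}

\begin{proof}
Decreasing $\eps_k$ while keeping the series divergent, we may assume that $\eps_k\to0$ and $\beta\pm\eps_k\in[0,\beta_{\max}]$. Every choice of signs in $\beta_k=\beta\pm\eps_k$ is then admissible.

The form $H=L\phi+h-f$ is positive definite, and $0\le P\le H$. Choose linear coordinates in which $H=\frac12\sum x_i^2$ and $P=\frac12\sum a_ix_i^2$, with $a_i\in[0,1]$ and $a_1>a_2$. Put
\[
c_i=1-a_i\beta,\qquad\rho(x)=\sum_ic_ix_i^2,\qquad g=h-f+\rho^2/4 .
\]
Then $g$ is convex and $F=\rho^2/4$. With $\rho_k=\rho(x^k)$, the iteration reads
\[
(1+c_i\rho_{k+1})x_i^{k+1}=x_i^k+a_i\beta_k(x_i^k-x_i^{k-1}).
\]
Take $x_1^0,x_2^0>0$ and the other coordinates zero. For $i=1,2$, the numbers $\vartheta_i^k=x_i^{k-1}/x_i^k-1$ satisfy $\vartheta_i^0=0$ and
\begin{equation}\label{ex}
\vartheta_i^{k+1}(1-a_i\beta_k\vartheta_i^k)=c_i\rho_{k+1}+a_i\beta_k\vartheta_i^k .
\end{equation}
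Choose $\bar\vartheta>0$ with $\beta_{\max}(1+\bar\vartheta)<1$, and put $b=\beta_{\max}/(1-\beta_{\max}\bar\vartheta)<1$. If $\rho_0$ is small, induction shows that $x_i^k$ is positive and decreasing, that $0\le\vartheta_i^k\le\bar\vartheta$, and that
\[
c_i\rho_{k+1}\le\vartheta_i^{k+1}\le C\rho_{k+1}+b\,\vartheta_i^k .
\]
The lower bound forces $\rho_k\to0$. The upper bound then gives $\vartheta_i^k\to0$, so $\rho_k/\rho_{k+1}\to1$. By \eqref{ex},
\[
\vartheta_i^{k+1}/\rho_{k+1}=c_i+o(1)+(a_i\beta+o(1))\,\vartheta_i^k/\rho_k,
\]
and hence $\vartheta_i^k/\rho_k\to1$. It follows that $1/\rho_k-1/\rho_{k-1}\to2$. Thus $\vartheta_i^k\sim\rho_k\sim1/(2k)$, and $\|x^k\|\asymp k^{-1/2}$.

Now sum \eqref{ex}, using $\sum_k(\vartheta_i^k)^2<\infty$:
\[
\log\frac1{x_i^n}=\sum_{k\le n}\vartheta_i^k+O(1)=\sum_{k\le n}\rho_k+\frac{a_i}{c_i}\sum_{k\le n}(\beta_k-\beta)\vartheta_i^k+O(1).
\]
With $c_0=\frac12(a_1/c_1-a_2/c_2)>0$, every choice of signs therefore gives
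\[
\log\frac{x_2^n}{x_1^n}=\sum_{1\le k\le n}(c_0+o(1))\frac{\beta_k-\beta}k+O(1).
\]
Use the sign $+$ until $x_2^k/x_1^k>2$, then the sign $-$ until $x_2^k/x_1^k<1/2$, and repeat. Each phase ends, because $\sum\eps_k/k=\infty$. So the directions do not converge.
\end{proof}

\begin{remark}\label{rem}
Two further restrictions are needed. Take $\E=\R$, $\phi=x^2/2$, $L=1$, $l=0$, $f=h=0$ and $x^0>0$.

Case (i) must be excluded from Theorem~\ref{thm2}. For $g=x^2/2$, $\beta_k=1/2$ and $\delta\ge1/4$, the iteration is $4x^{k+1}=3x^k-x^{k-1}$. Its characteristic roots are not real, so $x^k$ changes sign infinitely often.

A KL exponent cannot replace Assumption~\ref{A2}(b). The convex function $g$ with $g'(x)=x^3/\log(e+1/|x|)$ has KL exponent $4/5$. For $\beta_k=0$, the increments of $(x^k)^{-2}\log(1/x^k)$ tend to $2$. Thus $x^k\asymp(\log k/k)^{1/2}$, which is not a power rate.
\end{remark}

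\section{Application to Nonnegative Matrix Completion}\label{appl}

The model studied in \cite{PL} has the variable $x=(\mathbf U,\mathbf V)\ge0$ and the loss
\[
f(x)=\tfrac12\sum_{(i,j)\in\Omega}(\mathbf A-\mathbf U\mathbf V)_{ij}^2,
\]
where $\Omega$ is the set of observed entries. The kernel is $\phi(x)=\frac34\|x\|^4+\frac c2\|x\|^2$, with $c>0$ the norm of the observed data. Assumption~\ref{A1}(a) holds with $L=l=1$ \cite{MO,PL}. A sparsity penalty is written as a multiple of $\|x\|_1$ minus a convex function $h$. The $\ell_1$ term and the sign constraints form $g$.

For the SCAD and MCP penalties, $h$ is piecewise quadratic with a bounded Lipschitz gradient (see \cite{LPT}). So Assumptions \ref{A2} and \ref{A3} hold with $q=4$. For the exponential penalty used in \cite{PL}, Assumption~\ref{A2} holds in the globally subanalytic structure, but Assumption~\ref{A3} does not.

The experiments in \cite{PL} use $\delta=0.9999$ and the following line search. It accepts the first of the values $0.9^j(1-1/t_k)$, $j=0,1,\dots$, that satisfies \eqref{rule}. Here $t_k\asymp k$ is Nesterov's sequence.

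\begin{corollary}
\begin{itemize}
\item[a)] With the SCAD penalty, the MCP penalty or no penalty, every unbounded DCAe sequence satisfies the conclusions of Theorem~\ref{thm2} with $q=4$ and $\lambda=1$. The admissible parameters are arbitrary.
\item[b)] With any of these or the exponential penalty, and with the line search above, every bounded DCAe sequence converges R-linearly or satisfies the conclusions of Theorem~\ref{thm2} with $T_k=k$.
\end{itemize}
\end{corollary}
\begin{proof}
a) Case (iii) occurs, and (C1) holds because $\nabla h$ is bounded.

b) In case (ii), \eqref{ratio} holds uniformly over the trial values. We have $0.9^4<\beta_{\max}<0.9^3$. So the search accepts $j=4$ for all large $k$ with $\Delta_k\ne0$. At the other large indices we may assign the same value without changing the iterates. Thus $\beta_k=0.9^4+O(1/k)$, and (C2) holds.
\end{proof}

Part a) is not vacuous. Take a $2\times2$ matrix with the observed entries $\mathbf A_{11}=0$ and $\mathbf A_{12}=\mathbf A_{21}=1$, rank one factors, and no penalty. On the nonnegative orthant,
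\[
2F=(u_1v_1)^2+(u_1v_2-1)^2+(u_2v_1-1)^2 .
\]
If $F<1/2$, all four variables are positive. Then $\partial F/\partial v_2=0$ forces $u_1v_2=1$, and hence $\partial F/\partial u_1=u_1v_1^2>0$. So no critical point has $F<1/2$. Since $F^*\le F(x^0)$, every DCAe sequence with $F(x^0)<1/2$ is in case (iii).

\section{Conclusions}\label{concl}

For tame data, we have strengthened the global convergence theorem for DCAe to convergence of the rescaled iterates outside the linear regime, and extended it to unbounded sequences. When the two linearized parts are proportional to leading order, arbitrary admissible extrapolation acts through the clock \eqref{clock}. Otherwise, $\sum\eps_k/k<\infty$ is the exact condition on a monotone error bound for the parameters that guarantees a limit direction. Our arguments do not cover a nonsmooth $h$, or unbounded sequences for data that are not definable in a polynomially bounded structure, such as the exponential penalty.

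\begin{thebibliography}{99}
\bibitem{AB} H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009), 5--16.
\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, \emph{Math. Program.} 137 (2013), 91--129.
\bibitem{BBMS} P. B\'egout, J. Bolte, T. Mariotti and F. Silva, Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent, arXiv:2604.11213.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, \emph{SIAM J. Optim.} 18 (2007), 556--572.
\bibitem{BP} J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.
\bibitem{CFS} H. Chen, J. Fan and A. M.-C. So, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536.
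\bibitem{CH} B. Choi and P.-K. Hung, Thom's gradient conjecture for nonlinear evolution equations, arXiv:2405.17510.
\bibitem{DK} D. D'Acunto and K. Kurdyka, Bounding the length of gradient trajectories, \emph{Ann. Polon. Math.} 127 (2021).
\bibitem{DHL} A. Daniilidis, M. Haddou and O. Ley, A convex function satisfying the \L{}ojasiewicz inequality but failing the gradient conjecture both at zero and infinity, \emph{Bull. Lond. Math. Soc.} 54 (2022).
\bibitem{DJK} T. Do, A. Jentzen and B. Kuckuck, On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211.
\bibitem{vdDM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.
\bibitem{Gr} V. Grandjean, On the limit set at infinity of a gradient trajectory of a semialgebraic function, \emph{J. Differential Equations} 233 (2007), 22--41.
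\bibitem{HT} S.-Z. Huang and P. Tak\'a\v{c}, Convergence in gradient-like systems which are asymptotically autonomous and analytic, \emph{Nonlinear Anal.} 46 (2001), 675--698.
\bibitem{Ku} K. Kurdyka, On gradients of functions definable in o-minimal structures, \emph{Ann. Inst. Fourier} 48 (1998), 769--783.
\bibitem{KMP} K. Kurdyka, T. Mostowski and A. Parusi\'nski, Proof of the gradient conjecture of R. Thom, \emph{Ann. of Math.} 152 (2000), 763--792.
\bibitem{KP} K. Kurdyka and A. Parusi\'nski, Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture, \emph{Adv. Stud. Pure Math.} 43 (2006), 137--177.
\bibitem{LPT} T. Liu, T. K. Pong and A. Takeda, A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection, arXiv:1804.07213.
\bibitem{Mi} C. Miller, Exponentiation is hard to avoid, \emph{Proc. Amer. Math. Soc.} 122 (1994), 257--259.
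\bibitem{MO} M. C. Mukkamala and P. Ochs, Beyond alternating updates for matrix factorization with inertial Bregman proximal gradient algorithms, \emph{NeurIPS} 2019.
\bibitem{PDL} T. Pham Dinh and H. A. Le Thi, Convex analysis approach to DC programming: theory, algorithms and applications, \emph{Acta Math. Vietnam.} 22 (1997), 289--355.
\bibitem{PL} D. N. Phan and H. A. Le Thi, DCA based algorithm with extrapolation for nonconvex nonsmooth optimization, arXiv:2106.04743. Journal version: \emph{Math. Oper. Res.} 49 (2024), 1973--1985. We refer to the arXiv version.
\bibitem{TFT} S. Takahashi, M. Fukuda and M. Tanaka, New Bregman proximal type algorithms for solving DC optimization problems, arXiv:2105.04873.
\bibitem{WCP} B. Wen, X. Chen and T. K. Pong, A proximal difference-of-convex algorithm with extrapolation, \emph{Comput. Optim. Appl.} 69 (2018), 297--324.
\bibitem{YHL} L. Yang, J. Hu and T. Liu, A nonmonotone extrapolated proximal gradient-subgradient algorithm beyond global Lipschitz gradient continuity, arXiv:2511.22011.
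\end{thebibliography}

\end{document}
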